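# On the Minimax Rates of Stochastic Weakly Convex Optimization Near the Quadratic Growth Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately any estimator can solve a stochastic composite problem in $\mathbb R^d$ from $N$ sampled losses. We assume that the losses have Lipschitz constants with second moment at most $L^2$, that each loss plus the regularizer is $\rho$-weakly convex, and that the objective has global quadratic growth with constant $c$. Bao, Yuan and Zhu obtained convergence rates for stochastic model-based algorithms when the margin $\mu=c-\rho/2$ is positive. We show that this condition is necessary for any dimension-free rate. For $N\ge d$, the minimax mean-square distance to the solution set has order $L^2/(\mu^2N)$ if $\mu\ge cd^{-1/4}$, and order $\min\{1,|\mu|/c\}\,dL^2/(c^2N)$ if $\mu\le-cd^{-1/3}$. In the remaining window, which contains $\mu=0$, it lies between $d^{1/2}L^2/(c^2N)$ and $d^{2/3}L^2/(c^2N)$ up to constants; its exact order there is left open. The lower bounds hold for convex losses, even when each sampled loss is revealed in full. The dimension-dependent upper bounds use a new estimator, which is not claimed to be computationally efficient.

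**Keywords:** weak convexity, quadratic growth, stochastic proximal point algorithm, minimax lower bound, Gaussian width.

## 1 Introduction

The object of this paper is the problem

$$\min_{x\in\mathbb R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\mathbb E_{s\sim P}[f(x;s)],\tag{P}$$

in which the regularizer $r$ is known and $P$ is accessible through independent samples. Two constants describe its geometry. The functions $f(\cdot;s)+r$ are $\rho$-weakly convex, and $\phi$ exceeds its minimum by at least $c$ times the squared distance to the solution set. The guarantees recalled below require the *margin*

$$\mu\triangleq c-\rho/2$$

to be positive, and they deteriorate as $\mu\downarrow0$. We ask whether a better algorithm could avoid this.

### 1.1 Motivation and Related Works

Building on the model-based framework of Davis and Drusvyatskiy [4], Bao, Yuan and Zhu [3] analyze an inexact, preconditioned stochastic proximal method. Their Theorems 2.12 and 2.13 bound the mean-square distance to the solution set under the condition $c_1>(\tau+\eta)/2$. Here $c_1$ is the growth constant, $\tau$ is the weak convexity of the models, and $\eta$ is the model error, each adjusted for the preconditioners. The condition is weakest for the identity preconditioner, where it reads $\mu>0$ with $\rho=\tau+\eta$. With stepsizes of order $1/(\mu k)$, their recursion [3, Claim 2.20] leads to an error of order $L^2/(\mu^2N)$.

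**The threshold in upper bounds.** Liao, Ding and Zheng [10, Theorem 3.1] show that, for $\mu>0$, quadratic growth is equivalent to an error bound and to the Polyak–Łojasiewicz inequality. The same threshold appears in the proximal descent analysis of [11]. An analogous margin appears in the error bounds of Loh and Wainwright [12] for stationary points under nonconvex penalties.

For $\mu\le0$, suboptimal stationary points can exist. This obstructs local search, but it does not by itself obstruct an estimator with unlimited computation. Indeed, the minimizer moves by at most $\|g\|/c$ in distance from the solution set when a linear term $\langle g,\cdot\rangle$ is added to $\phi$, whatever the value of $\rho$. One might therefore expect the statistical rate to be $L^2/(c^2N)$. We show that it is not.

**Lower bounds.** The classical strongly convex lower bounds [1] involve only the growth constant. Lower bounds for nonconvex problems, such as [2] in the smooth case and [9] in the weakly convex case, concern stationary points and limit the algorithm to local queries. They do not cover a method that reads an entire sampled function, as a proximal step may. We know of no earlier lower bound in terms of the margin.

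Our examples use random masks. This device comes from Shalev-Shwartz, Shamir, Srebro and Sridharan [13] and from Feldman [5], who used it against empirical risk minimization in convex problems that other methods solve easily. We combine it with a concave regularizer, which makes the problem hard for every estimator. Rare but informative samples are another familiar device; see [2].

### 1.2 Contributions

Under Assumptions 1–3 below, we prove the following.

- **The threshold and the margin dependence cannot be improved uniformly in the dimension.** For $\mu\le0$, the worst-case risk over all dimensions does not tend to zero with $N$. For $\mu>0$, it has order $\min\{L^2/c^2,\ L^2/(\mu^2N)\}$.
- **Moderate dimension suffices.** For $\mu>0$, the same lower bound holds up to a constant once $d\ge(c/\mu)^4$, for every $N$.
- **Crossing the threshold has a quantifiable cost.** For $\mu\le-cd^{-1/3}$ we determine the risk up to universal constants. At $\mu=0$, its dependence on $d$ is polynomial but sublinear.

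### 1.3 Notations and Blanket Assumptions

The norm $\|\cdot\|$ is Euclidean, $t_\pm=\max\{\pm t,0\}$, and $[K]=\{1,\dots,K\}$. The vector $x_W$ agrees with $x$ on the index set $W$ and vanishes elsewhere. The function $\iota_Q$ equals $0$ on $Q$ and $+\infty$ outside. We write $\xi$ for a standard Gaussian vector in $\mathbb R^d$. The letters $C,C_0,C_1,\dots$ denote universal positive constants, and $C$ may change between occurrences. Minimizers and nearest points are selected measurably.

Fix $c,L>0$ and $\rho\ge0$.

**Assumption 1.** The function $r$ is proper and closed. Each $f(\cdot;s):\mathbb R^d\to\mathbb R$ is Lipschitz with least constant $\ell(s)$, each $f(x;\cdot)$ is integrable, and $\mathbb E[\ell(s)^2]\le L^2$.

**Assumption 2.** Each $\varphi(\cdot;s)\triangleq f(\cdot;s)+r$ is $\rho$-weakly convex, meaning that $\varphi(\cdot;s)+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 3.** The set $\mathcal X^*=\arg\min\phi$ is nonempty, and $\phi(x)\ge\phi^*+c\operatorname{dist}(x,\mathcal X^*)^2$ for all $x$, where $\phi^*=\min\phi$.

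An *estimator* is a possibly randomized rule that receives $c,\rho,L,r$ and the complete functions $f(\cdot;s_1),\dots,f(\cdot;s_N)$, with $s_i$ drawn independently from $P$. The minimax risk is

$$\mathcal R_N(d)\triangleq\inf_{\hat x}\ \sup\ \mathbb E\big[\operatorname{dist}(\hat x,\mathcal X^*)^2\big],$$

where the supremum runs over all problems in $\mathbb R^d$ satisfying Assumptions 1–3. This class grows with $\rho$, so a lower bound for one value of $\rho$ holds for all larger values.

Define the relative margin $\varepsilon\triangleq\mu/c\le1$ and, with $0^{-2}=\infty$,

$$\kappa_a\triangleq\min\big\{\varepsilon_+^{-2},\ d^{\,a}+d\min\{1,\varepsilon_-\}\big\}.$$

Theorems 2.5 and 2.8 together state that, for all $d,N\ge1$,

$$\frac1C\,\frac{L^2}{c^2}\min\Big\{1,\frac{\kappa_{1/2}}N\Big\}\ \le\ \mathcal R_N(d)\ \le\ C\,\frac{L^2}{c^2}\min\Big\{1,\frac{\kappa_{2/3}}N\Big\}.\tag{1.1}$$

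**Table 1.** The order of $Nc^2\mathcal R_N(d)/L^2$ for $N\ge d$, as given by (1.1).

| Relative margin | Lower bound | Upper bound |
|---|---|---|
| $\varepsilon\ge d^{-1/4}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $-d^{-1/3}<\varepsilon<d^{-1/4}$ | $d^{1/2}$ | $d^{2/3}$ |
| $-1\le\varepsilon\le-d^{-1/3}$ | $\lvert\varepsilon\rvert d$ | $\lvert\varepsilon\rvert d$ |
| $\varepsilon\le-1$ | $d$ | $d$ |

Our upper bounds use the stochastic proximal step with a fresh sample $s_k$ and a stepsize satisfying $\alpha_k\rho<1$:

$$x_{k+1}=\arg\min_x\Big\{\varphi(x;s_k)+\frac1{2\alpha_k}\|x-x_k\|^2\Big\}.\tag{1.2}$$

## 2 Analysis of the Minimax Risk

### 2.1 Dimension-Free Rates

**Theorem 2.1.** *Let $N\ge1$.*

*(i) There is a dimension $d$ such that*

$$\mathcal R_N(d)\ge\frac{L^2}{e\,\big(\mu_+^2(N+1)+16c^2\big)}.$$

*This remains true when all losses are convex and $L$-Lipschitz, the domain of $r$ is a polytope, and the minimizer is unique.*

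*(ii) If $\mu>0$, then in every dimension the iteration (1.2), with $\alpha_k=1/(2c+\mu(k-1))$ and the starting point of Claim 2.4(i), satisfies*

$$\mathbb E\big[\operatorname{dist}(x_{N+1},\mathcal X^*)^2\big]\le\frac{8L^2}{\mu^2N}.$$

Part (ii) is the argument of [3] with shifted stepsizes. It is included to show that part (i) is tight.

**Remark 2.2.** In our lower bounds only $P$ varies, and the estimator may also see the labels $s_i$. A run of the algorithm of [3] with $k$ minibatches of size $m$ is an estimator with $N=mk$, for any stepsizes, preconditioners and inner solves determined from the data.

The instances in part (i) satisfy Assumptions 1 and 3–5 of [3] with exact models. Their compact domain keeps the iterates bounded under bounded tolerances. They also realize every split $\rho=\tau+\eta$ with $\rho\le2c$: move $-\frac\eta2\|x\|^2$ from $r$ into the loss and linearize that term in the model. This gives model error $\eta$ and $\tau$-weakly convex models, and it raises the Lipschitz constant on the domain by at most $L/2$. Thus the Euclidean condition $c_1>(\tau+\eta)/2$ cannot be relaxed, even to a non-strict inequality, in a dimension-free theorem.

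#### Proof of Theorem 2.1

For part (i), monotonicity in $\rho$ lets us assume $\mu\ge0$. Let $n=N+1$ and $d=nK$, and index coordinates by $(i,j)\in[n]\times[K]$. Set

$$R^2=\frac{L^2}{\mu^2n+16c^2},\qquad h=\frac R{\sqrt n},\qquad Q=\Big\{x\ge0:\ \sum_jx_{ij}\le h\ \text{ for all }i\Big\}.$$

For a label $s=(i,j,W)$, where $W$ is a set of coordinates not containing $(i,j)$, define

$$r(x)=-\frac\rho2\|x\|^2+\iota_Q(x),\qquad f(x;s)=4cR\,\|x_W\|-\mu nh\,x_{ij}.$$

For $\theta\in[K]^n$, put $x^\theta=h\sum_ie_{i\theta_i}$. Under $P_\theta$, the index $i$ is uniform and $j=\theta_i$. Independently, $W$ is a uniformly random subset of the coordinates outside the support of $x^\theta$.

The first term of the loss penalizes wrong coordinates, but many wrong coordinates escape every sampled mask. Along the correct coordinates, the regularizer already supplies growth $\rho/2$. The informative second term therefore needs to supply only $\mu$. The next two claims are proved in Appendix A.

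**Claim 2.3.** *Every loss above is convex and $L$-Lipschitz. Under $P_\theta$, Assumptions 1–3 hold with $\mathcal X^*=\{x^\theta\}$.*

**Claim 2.4.** *Let Assumptions 1–3 hold.*

*(i) The function $r+2L\|\cdot\|$ has a minimizer, and any minimizer is within distance $3L/c$ of $\mathcal X^*$.*

*(ii) The step (1.2) satisfies, simultaneously for all $v\in\mathbb R^d$,*

$$\phi(x_{k+1})+\frac{1-\alpha_k\rho}{2\alpha_k}\|x_{k+1}-v\|^2\le\varphi(v;s_k)+\frac{\|x_k-v\|^2}{2\alpha_k}+\mathcal E_k,\tag{2.1}$$

*where $\mathcal E_k$ does not depend on $v$ and $\mathbb E[\mathcal E_k\mid x_k]\le2\alpha_kL^2$.*

*Proof of part (i).* Draw $\theta$ uniformly. All values of $\theta$ consistent with the data have the same likelihood.

Block $i$ is never the sampled index with probability $(1-1/n)^N>1/e$. On that event, the posterior of $\theta_i$ is uniform on the set $Z_i$ of those $j$ for which $(i,j)$ lies in no sampled mask. Any estimator then has posterior mean-square error at least $h^2(1-1/|Z_i|)$ in block $i$.

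The variable $|Z_i|-1$ is binomial with parameters $K-1$ and $2^{-N}$, independently of the sampled indices. It tends to infinity in probability as $K\to\infty$. Summing over blocks, the Bayes risk exceeds $nh^2/e=R^2/e$ for large $K$.

*Proof of part (ii).* Let $D_k=\mathbb E[\operatorname{dist}(x_k,\mathcal X^*)^2]$. Since $\alpha_k\le1/(2c)$, we have $\alpha_k\rho<1$. Take $v$ in (2.1) to be a solution nearest to $x_k$. Assumption 3 gives

$$(1+2\mu\alpha_k)D_{k+1}\le D_k+4\alpha_k^2L^2.$$

Write $n_k=1/(\mu\alpha_k)=2c/\mu+k-1\ge k+1$. Multiplying by $n_k(n_k+1)$ yields

$$n_{k+1}(n_{k+1}+1)D_{k+1}\le n_k(n_k+1)D_k+6L^2/\mu^2.$$

Claim 2.4(i) gives $n_1(n_1+1)D_1\le54L^2/\mu^2$. Hence

$$D_{N+1}\le\frac{(54+6N)L^2}{(N+2)(N+3)\mu^2}\le\frac{8L^2}{\mu^2N}.\qquad\square$$

### 2.2 Lower Bounds in a Given Dimension

The preceding example needs a dimension exponential in $N$. We now replace its coordinate vectors by nearly orthogonal ones and make the informative samples rare.

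**Theorem 2.5.** *For all $d,N\ge1$,*

$$\mathcal R_N(d)\ge\frac1C\,\frac{L^2}{c^2}\min\Big\{1,\frac{\kappa_{1/2}}N\Big\}.$$

*The bound persists for convex losses. The minimizer may be taken unique if $\mu\ge0$, and there need be at most two minimizers if $\mu<0$.*

Here the losses satisfy the second-moment bound of Assumption 1, as allowed in [3], but are not individually $L$-Lipschitz.

#### Proof of Theorem 2.5

The following lemma is a standard consequence of the restricted isometry property. It is derived in Appendix B.

**Lemma 2.6.** *Let $K\ge2$, $0<\delta\le1$ and $d\ge C_1\delta^{-2}\ln K$. There is a matrix $A\in\mathbb R^{d\times K}$ with unit columns $v_1,\dots,v_K$ such that $|\langle v_a,v_b\rangle|\le1/2$ for $a\ne b$, and*

$$\tfrac23\|z\|-\delta\|z\|_1\le\|Az\|\le\tfrac43\|z\|+\delta\|z\|_1\qquad\text{for all }z\in\mathbb R^K.\tag{2.2}$$

Fix an integer $1\le k\le N$ and let $K=4^k+1$, so that $\ln K\le2k$. For $W\subset[K]$, set

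$$B_W=\{Az:\|z\|_1\le1,\ z_W=0\}.$$

For $\theta\in[K]$, we use two choices of parameters.

- **(I)** If $\varepsilon\ge0$, let $\delta=1/(6\sqrt k)$, $\lambda=136\delta+2\varepsilon$, $Q=\operatorname{conv}\{v_1,\dots,v_K\}$ and $Y_\theta=\{v_\theta\}$.
- **(II)** If $-1\le\varepsilon<0$, let $\delta=\sqrt{|\varepsilon|}/68$, $\lambda=0$, $Q=B_\emptyset$ and $Y_\theta=\{v_\theta,-v_\theta\}$.

Suppose that $d\ge2C_1k/\delta^2$, and take $A$ from Lemma 2.6. Define

$$h^2=\frac{L^2}{c^2N(2^{13}/k+4\lambda^2)},\qquad r(x)=-\frac\rho2\|x\|^2+\iota_{hQ}(x).$$

Under $P_\theta$, a sample has one of three types.

- With probability $k/(2N)$, it is a *mask*: a uniformly random subset $W$ of $[K]\setminus\{\theta\}$, with loss $(128Nch/k)\operatorname{dist}(x,hB_W)$.
- With probability $1/(4N)$, it is a *signal*: the label $\theta$, with loss $-4N\lambda ch\langle v_\theta,x\rangle$.
- Otherwise it is blank, with loss zero.

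**Claim 2.7.** *In both cases, Assumptions 1–3 hold under $P_\theta$ with $\mathcal X^*=hY_\theta$.*

The proof is in Appendix B. We now bound the risk.

*Step 1: the data do not identify $\theta$.* Draw $\theta$ uniformly. By Markov's inequality and a union bound, with probability at least $1/2$ the sample contains no signal and at most $2k$ masks. Given any such sequence of types, some index other than $\theta$ avoids all masks with probability at least

$$1-(1-4^{-k})^{4^k}\ge1/2.$$

The posterior of $\theta$ is then uniform on at least two indices. The sets $hY_a$ are at mutual distance at least $h$, so any point is at distance less than $h/2$ from at most one of them. The posterior risk is therefore at least $h^2/8$, and

$$\mathcal R_N(d)\ge h^2/32.\tag{2.3}$$

*Step 2: the choice of $k$.* In case (I), the dimension condition is $k\le\sqrt{d/(72C_1)}$, and (2.3) gives

$$\mathcal R_N(d)\ge\frac{L^2}{Cc^2N}\min\{k,\varepsilon^{-2}\}.$$

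In case (II), the condition is $k\le|\varepsilon|d/(2\cdot68^2C_1)$, and (2.3) gives $\mathcal R_N(d)\ge kL^2/(Cc^2N)$. In each case, take the largest admissible integer $k\le N$.

If no integer is admissible, it suffices to prove $\mathcal R_N(d)\ge L^2/(16c^2N)$. Take $r=c\|x\|^2$ and $f(x;s)=-s\langle e_1,x\rangle$. Let $s=\pm L\sqrt{2N}$, with a fixed unknown sign, with probability $1/(2N)$, and let $s=0$ otherwise. The two possible minimizers are $\pm Le_1/(2c\sqrt{2N})$. All samples vanish with probability at least $1/2$, which gives the bound.

This proves the theorem for $\varepsilon\ge0$. For $\varepsilon<0$, use monotonicity in $\rho$. Apply case (I) with relative margin $0$ and case (II) with relative margin $\max\{\varepsilon,-1\}$, and take the larger bound. $\square$

### 2.3 Upper Bounds at and Below the Threshold

**Theorem 2.8.** *For all $d,N\ge1$,*

$$\mathcal R_N(d)\le C\,\frac{L^2}{c^2}\min\Big\{1,\frac{\kappa_{2/3}}N\Big\}.$$

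The estimator starts proximal steps from a randomly perturbed point. If the empirical objective has many widely spread near-minimizers, one of them lies closer to the perturbed point than the true solution does, and the steps make extra progress. Such progress cannot continue for long. On average, therefore, the near-minimizers form a set of small Gaussian width, and a small fresh sample can choose among them.

The Gaussian perturbation is reminiscent of follow-the-perturbed-leader [8], and the restart scheme is standard [7]. The selection step globally minimizes a possibly nonconvex function.

#### Proof of Theorem 2.8

Call a proper, closed, strongly convex function $\psi$ a *penalty*. For $\sigma>0$ and $u\in\operatorname{dom}\psi$, define

$$G_\sigma(\psi,u)\triangleq\mathbb E_\xi\sup_v\big\{\sigma\langle\xi,v-u\rangle-\psi(v)+\psi(u)\big\}\ge0.$$

This quantity is an offset version of the Gaussian width. It appears with opposite roles in the next two claims, which hold under Assumptions 1–3 and are proved in Appendix C.

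**Claim 2.9 (a small width permits selection).** *Let $\psi$ be a penalty that is finite on $\operatorname{dom}r$, and let $\sigma>0$. From $\psi$, $\sigma$ and $n$ fresh samples, one can construct $\hat x$ such that, for every $u\in\mathcal X^*$,*

$$c\,\mathbb E\big[\operatorname{dist}(\hat x,\mathcal X^*)^2\big]\le\frac{C_2L}{\sigma\sqrt n}\,G_\sigma(\psi,u).$$

**Claim 2.10 (a large width forces progress).** *Let $\beta>\rho$, $\sigma>0$ and $z\in\mathbb R^d$, and let $u$ be a solution nearest to $z$. From $z$, $\beta$, $\sigma$ and $m$ fresh samples, one can construct a point $z^+$ and a penalty $\psi$ with domain $\operatorname{dom}r$ such that*

$$c\,\mathbb E\big[\operatorname{dist}(z^+,\mathcal X^*)^2\big]+\mathbb E[G_\sigma(\psi,u)]\le\frac\beta2\|z-u\|^2+\frac{\sigma^2d}{2\beta}+\frac{8L^2}{\beta m}.$$

By Theorem 2.1(ii) and Claim 2.4(i), it suffices to prove the theorem with $\kappa_{2/3}$ replaced by

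$$\kappa\triangleq d^{2/3}+d\min\{1,\varepsilon_-\}.$$

*Step 1: halving the error.* Suppose that $z_1$ satisfies $\mathbb E[\operatorname{dist}(z_1,\mathcal X^*)^2]\le R^2$ for a known $R\le3L/c$. We reduce this bound to $R^2/4$ using at most $C\kappa L^2/(c^2R^2)$ fresh samples. Put $\gamma=\varepsilon_-+d^{-1/3}$.

First suppose that $\gamma\le1$, so that $\gamma d=\kappa$. Set

$$\beta=2c(1+\gamma)>\rho,\qquad\sigma=2cR\sqrt{\gamma/d},\qquad m=\Big\lceil\frac{4L^2}{\gamma c^2R^2}\Big\rceil,\qquad T=\lceil1/\gamma\rceil.$$

Apply Claim 2.10 successively to obtain $(z_{j+1},\psi_j)$ from $z_j$, for $j=1,\dots,T$. Let $u_j$ be a solution nearest to $z_j$. Write $D_j=\mathbb E\|z_j-u_j\|^2$ and $g_j=\mathbb E[G_\sigma(\psi_j,u_j)]$. The last two terms in Claim 2.10 are each at most $\gamma cR^2$, so

$$g_j\le c(1+\gamma)D_j-cD_{j+1}+2\gamma cR^2.$$

After multiplication by $(1+\gamma)^{-j}$, the distance terms telescope to at most $cD_1\le cR^2$. Moreover,

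$$\sum_{j=1}^T(1+\gamma)^{-j}=\frac{1-(1+\gamma)^{-T}}\gamma\ge\frac1{2\gamma}.$$

Draw $J\in[T]$ independently, with probabilities proportional to $(1+\gamma)^{-j}$. Then $\mathbb E[g_J]\le4\gamma cR^2$. Applying Claim 2.9 to $\psi_J$, conditionally on the past, gives

$$\mathbb E\big[\operatorname{dist}(\hat x,\mathcal X^*)^2\big]\le\frac{2C_2LR}c\sqrt{\frac\kappa n}.\tag{2.4}$$

Since $L^2/(c^2R^2)\ge1/9$, constructing the penalties costs

$$Tm\le\frac{26L^2}{\gamma^2c^2R^2}\le\frac{26\kappa L^2}{c^2R^2}$$

samples.

Now suppose that $\gamma>1$, so that $d\le\kappa$. Apply Claim 2.9 directly with $\psi=\frac12\|\cdot-z_1\|^2$ and $\sigma=R/\sqrt d$. For a nearest solution $u_1$,

$$G_\sigma(\psi,u_1)=\tfrac12\big(\sigma^2d+\|z_1-u_1\|^2\big),$$

which has expectation at most $R^2$. Thus (2.4) holds again.

In both cases, $n=\lceil64C_2^2\kappa L^2/(c^2R^2)\rceil$ makes (2.4) at most $R^2/4$.

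*Step 2: restarting.* Begin with the point of Claim 2.4(i), and repeat Step 1 with $R=2^{-i}\cdot3L/c$ for $i=0,1,\dots$ while the sample budget permits. Stage $i$ costs at most $C\kappa4^i$ samples. If exactly $I$ stages are completed, then $N\le C\kappa4^I$, and the risk is at most $9\cdot4^{-I}L^2/c^2$. This proves the theorem. $\square$

## 3 Conclusion

Under Assumptions 1–3, dimension-free estimation is possible exactly when $c>\rho/2$. In that range, the stochastic proximal point method has the optimal dependence on the margin and on the sample size, uniformly over dimensions. Preconditioning, minibatching and more accurate subproblem solves cannot improve this worst-case order. When $c$ is below the threshold by at least $cd^{-1/3}$, the optimal cost is linear in the dimension and, near the threshold, proportional to the deficit.

The bounds do not match in the window $-d^{-1/3}<\varepsilon<d^{-1/4}$, where they differ by a factor of order at most $d^{1/6}$. Determining the exponent at $\varepsilon=0$ remains open.

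## A Proofs for the Results in Section 2.1

### A.1 Proof of Claim 2.3

The two terms of the loss are convex and involve disjoint coordinates. Its Lipschitz constant is therefore at most

$$\big(16c^2R^2+\mu^2n^2h^2\big)^{1/2}=L.$$

This gives Assumptions 1 and 2.

For $x\in Q$, write $t_i=x_{i\theta_i}\in[0,h]$, and let $w$ be the part of $x$ outside the support of $x^\theta$. Since $\|x_W\|\le\|x\|\le R$,

$$\mathbb E\|x_W\|\ge\frac{\mathbb E\|x_W\|^2}R=\frac{\|w\|^2}{2R}.$$

Consequently,

$$\phi(x)-\phi(x^\theta)\ge\Big(2c-\frac\rho2\Big)\|w\|^2+\sum_i\Big[\mu h(h-t_i)+\frac\rho2(h^2-t_i^2)\Big].$$

Both $h(h-t_i)$ and $h^2-t_i^2$ are at least $(h-t_i)^2$. Also, $\mu\ge0$ gives $2c-\rho/2\ge c$. The right side is therefore at least $c\|x-x^\theta\|^2$. $\square$

### A.2 Proof of Claim 2.4

(i) The function $F$ is $L$-Lipschitz, so $r(x)\ge\phi^*-F(0)-L\|x\|$. Thus $r+2L\|\cdot\|$ is closed and coercive, and it has a minimizer $z$. For a solution $u$ nearest to $z$, optimality gives $r(z)-r(u)\le2L\|z-u\|$. Hence

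$$c\|z-u\|^2\le\phi(z)-\phi(u)\le3L\|z-u\|.$$

(ii) Write $x=x_k$, $x^+=x_{k+1}$, $\alpha=\alpha_k$ and $s=s_k$. Strong convexity of the subproblem gives

$$\varphi(x^+;s)+\frac{\|x^+-x\|^2}{2\alpha}+\frac{1-\alpha\rho}{2\alpha}\|x^+-v\|^2\le\varphi(v;s)+\frac{\|x-v\|^2}{2\alpha}.$$

By Lipschitz continuity,

$$\phi(x^+)-\varphi(x^+;s)\le F(x)-f(x;s)+(L+\ell(s))\|x^+-x\|.$$

Adding these inequalities and applying Young's inequality proves (2.1) with

$$\mathcal E_k=F(x)-f(x;s)+\frac\alpha2(L+\ell(s))^2.$$

Its conditional mean is at most $2\alpha L^2$. Taking a fixed $v\in\mathcal X^*$ also shows inductively that the iterates have finite second moments whenever the starting point does. $\square$

## B Proofs for the Results in Section 2.2

### B.1 Proof of Lemma 2.6

We use the restricted isometry theorem for random sign matrices [6, Theorem 9.2]. It implies that, if $K\ge2$ and $d\ge C_0j\ln K$, some $d\times K$ matrix with entries $\pm d^{-1/2}$ satisfies

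$$\tfrac12\|z\|^2\le\|Az\|^2\le\tfrac32\|z\|^2$$

for all $z$ with at most $j$ nonzero entries.

Take $j=\lceil4/\delta^2\rceil$ and $C_1=5C_0$. The columns have unit norm, and testing $z=e_a\pm e_b$ gives the inner-product bound.

For general $z$, sort the entries by decreasing magnitude into blocks $T_0,T_1,\dots$ of size $j$, the last possibly smaller. Then

$$\Sigma\triangleq\sum_{i\ge1}\|z_{T_i}\|\le\frac{\|z\|_1}{\sqrt j}\le\frac{\delta\|z\|_1}2,\qquad\|z\|-\Sigma\le\|z_{T_0}\|\le\|z\|.$$

The triangle inequality gives

$$\sqrt{1/2}\,(\|z\|-\Sigma)-\sqrt{3/2}\,\Sigma\le\|Az\|\le\sqrt{3/2}\,(\|z\|+\Sigma),$$

which implies (2.2). $\square$

### B.2 Proof of Claim 2.7

The losses are convex, and

$$\mathbb E[\ell(s)^2]\le c^2h^2N(2^{13}/k+4\lambda^2)=L^2.$$

Only Assumption 3 remains. Write $v=v_\theta$ and $\bar g(y)=\mathbb E_W\operatorname{dist}(y,B_W)$. Then $\bar g(\pm v)=0$. For $y\in Q$ and $t=\langle y,v\rangle$,

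$$\frac{\phi(hy)-\phi(hv)}{h^2}=64c\,\bar g(y)+c\lambda(1-t)+\frac\rho2(1-\|y\|^2).\tag{B.1}$$

In case (II), this vanishes at $y=-v$ as well as at $y=v$.

*Step 1: the masks control the wrong components.* Write $y=Az$ with $\|z\|_1\le1$, taking $z\ge0$ in case (I). Put

$$\zeta=z_\theta,\qquad u=z-\zeta e_\theta,\qquad w=Au,\qquad b=1-|\zeta|.$$

Then $\|y\|\le1$ and $\|w\|\le\|u\|_1\le b$. Since $|\langle w,v\rangle|\le b/2$, we also have

$$b\le2(1-|t|).\tag{B.2}$$

Let $Az'$ be a point of $B_W$ nearest to $y$, with $\|z'\|_1\le1$ and $z'_W=0$. Then $\|z-z'\|\ge\|u_W\|$, and

$$\|z-z'\|_1\le b+(1-|z'_\theta|)+|\zeta-z'_\theta|\le2b+2\|z-z'\|.$$

By (2.2) and $\delta\le1/6$,

$$\operatorname{dist}(y,B_W)\ge\tfrac13\|u_W\|-2\delta b.$$

The set $W$ and its complement in $[K]\setminus\{\theta\}$ have the same law, so the triangle inequality gives $\mathbb E\|u_W\|\ge\|u\|/2$. Thus $\|u\|\le6\bar g(y)+12\delta b$. The upper bound in (2.2) now yields

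$$\|w\|\le8\bar g(y)+17\delta b.\tag{B.3}$$

*Step 2: case (I).* Here $\rho\le2c$, $\mu\ge0$ and $\zeta=1-b\in[0,1]$. Put $D=\|y-v\|$, so that $D^2\le2(1-t)$. Expanding squares gives

$$\frac\rho2(1-\|y\|^2)=cD^2-\rho\langle y,y-v\rangle-\mu D^2.$$

By (B.2) and (B.3),

$$\langle y,y-v\rangle=\|w\|^2+(\zeta-b)\langle w,v\rangle-\zeta b\le2\|w\|\le16\bar g(y)+68\delta(1-t).$$

Therefore

$$\frac\rho2(1-\|y\|^2)\ge cD^2-32c\,\bar g(y)-c(136\delta+2\varepsilon)(1-t).$$

By the choice of $\lambda$, the expression (B.1) is at least $cD^2$.

*Step 3: case (II).* Here $\rho\le4c$. Put $D=\operatorname{dist}(y,\{\pm v\})$, so that $D^2=\|y\|^2+1-2|t|$ and $D\ge1-|t|$. Then

$$\frac\rho2(1-\|y\|^2)=cD^2-\rho(\|y\|^2-|t|)+c|\varepsilon|D^2.$$

Moreover,

$$\|y\|^2-|t|\le\|y\|^2-t^2=\operatorname{dist}(y,\mathbb Rv)^2\le\|w\|^2.$$

Since $\|w\|\le1$, we have $\|w\|^2\le a^2+2(\|w\|-a)_+$ for every $a\ge0$. Take $a=17\delta b$, which is at most $34\delta D$ by (B.2). Then (B.3) gives

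$$\rho\|w\|^2\le64c\,\bar g(y)+c(68\delta)^2D^2=64c\,\bar g(y)+c|\varepsilon|D^2.$$

Again (B.1) is at least $cD^2$. $\square$

## C Proofs for the Results in Section 2.3

### C.1 Proof of Claim 2.9

We use van Handel's version [14, Theorem 1.3] of Talagrand's comparison theorem, whose proof builds on an argument of J. Liu.

**Lemma C.1 ([14]).** *Let $(X_v)$ be a centered process and $(H_v)$ a centered Gaussian process on a finite index set. Suppose that, for all indices $v,v'$ and all $t>0$,*

$$\mathbb P(|X_v-X_{v'}|>t)\le2\exp\Big(-\frac{t^2}{2\,\mathbb E(H_v-H_{v'})^2}\Big).$$

*Then, for any real numbers $m_v$,*

$$\mathbb E\sup_v\{X_v+m_v\}\le\mathbb E\sup_v\{C_*H_v+m_v\},$$

*where $C_*$ is universal.*

Subtract a constant from $\psi$ so that $\min\psi=0$, and put

$$\Gamma=\mathbb E\sup_v\{\sigma\langle\xi,v\rangle-\psi(v)\}\in[0,\infty).$$

Then $G_\sigma(\psi,u)=\Gamma+\psi(u)$. Define

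$$F_n=\frac1n\sum_{i=1}^nf(\cdot;s_i),\qquad\hat\ell=\Big(\frac1n\sum_{i=1}^n\ell(s_i)^2\Big)^{1/2},\qquad\Lambda=\frac{C_*}{\sigma\sqrt n}.$$

All three are available to the estimator. Choose

$$\hat x\in\arg\min\big\{F_n+r+\Lambda(\hat\ell+L)\psi\big\}.$$

A minimizer exists because $F_n+r$ is closed and differs from $\phi\ge\phi^*$ by a Lipschitz function, while $\psi$ is closed and strongly convex.

Compare the objective at $\hat x$ and at $u$. Since $\mathbb E F_n(u)=F(u)$ and $\mathbb E\hat\ell\le L$,

$$\mathbb E\phi(\hat x)-\phi^*\le\mathbb E\sup_v\big\{(F-F_n)(v)-\Lambda(\hat\ell+L)\psi(v)\big\}+2\Lambda L\psi(u).\tag{C.1}$$

Introduce an independent copy $s'_1,\dots,s'_n$ of the sample, with corresponding quantity $\hat\ell'$, and set

$$S=\Big(\frac1n\sum_i\big(\ell(s_i)+\ell(s'_i)\big)^2\Big)^{1/2}\le\hat\ell+\hat\ell'.$$

Use $\psi\ge0$, $\mathbb E\hat\ell'\le L$ and Jensen's inequality. The expected supremum in (C.1) is at most

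$$\mathbb E\sup_v\Big\{\frac1n\sum_i\big(f(v;s'_i)-f(v;s_i)\big)-\Lambda S\psi(v)\Big\}.$$

The quantity $S$ is unchanged when $s_i$ and $s'_i$ are exchanged. We may therefore multiply the summands by independent random signs.

Condition on both samples. By Hoeffding's inequality, the signed average satisfies the hypothesis of Lemma C.1 with $H_v=S\langle\xi,v\rangle/\sqrt n$. The lemma extends from finite sets to $\operatorname{dom}\psi$ by monotone convergence, since the signed average is continuous and the epigraph of $\psi$ has a countable dense subset. The conditional expected supremum is thus at most

$$\mathbb E_\xi\sup_v\Big\{\frac{C_*S}{\sqrt n}\langle\xi,v\rangle-\Lambda S\psi(v)\Big\}=\Lambda S\,\Gamma.$$

Since $\mathbb ES\le2L$, inequality (C.1) gives

$$\mathbb E\phi(\hat x)-\phi^*\le2\Lambda L\,(\Gamma+\psi(u)).$$

Assumption 3 completes the proof with $C_2=2C_*$. $\square$

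### C.2 Proof of Claim 2.10

Define

$$a_k=\Big(1-\frac{k-1}m\Big)^2\quad(1\le k\le m+1),\qquad\pi_k=a_k-a_{k+1},\qquad\alpha_k=\frac{\pi_k}{\beta a_k}\quad(1\le k\le m).$$

Then $\sum_k\pi_k=1$, $\alpha_k\le1/\beta$ and $\pi_k^2\le4a_k/m^2$.

Run (1.2) for $m$ steps from $x_1=z+\sigma\xi/\beta$, where $\xi$ is independent of the samples. Output $z^+=x_{k+1}$ with probability $\pi_k$, together with

$$\psi(v)=\sum_{k=1}^m\pi_k\varphi(v;s_k)+\frac\beta2\|v-z\|^2.$$

This function is $(\beta-\rho)$-strongly convex, has domain $\operatorname{dom}r$, and is independent of $\xi$.

Multiply (2.1) by $\pi_k$. The coefficients of the distance terms satisfy

$$\frac{\pi_k}{2\alpha_k}=\frac\beta2a_k,\qquad\pi_k\,\frac{1-\alpha_k\rho}{2\alpha_k}\ge\frac\beta2a_{k+1}.$$

Since $a_1=1$ and $a_{m+1}=0$, summation gives, simultaneously for all $v$,

$$\sum_k\pi_k\phi(x_{k+1})\le\psi(v)-\sigma\langle\xi,v-z\rangle+\frac{\sigma^2\|\xi\|^2}{2\beta}+\sum_k\pi_k\mathcal E_k.\tag{C.2}$$

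The last sum has expectation at most

$$2L^2\sum_k\frac{\pi_k^2}{\beta a_k}\le\frac{8L^2}{\beta m}.$$

Because $\psi$ is independent of $\xi$,

$$\mathbb E_\xi\inf_v\{\psi(v)-\sigma\langle\xi,v-z\rangle\}=\psi(u)-G_\sigma(\psi,u).$$

Also, $\mathbb E\psi(u)=\phi^*+\frac\beta2\|z-u\|^2$. Minimize (C.2) over $v$ and take expectations to obtain

$$\mathbb E\phi(z^+)-\phi^*+\mathbb E[G_\sigma(\psi,u)]\le\frac\beta2\|z-u\|^2+\frac{\sigma^2d}{2\beta}+\frac{8L^2}{\beta m}.$$

Assumption 3 gives the claim. $\square$
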